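\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sspan}{span}

\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}[lem]{Proposition}
\newtheorem*{teo*}{Theorem}
\theoremstyle{definition}
\newtheorem{fed}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\begin{document}

\title{Minimization of convex frame potentials by a single perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorems of Massey and Ruiz on the global and local minimizers of convex frame potentials. One explicit perturbation, which tilts the vectors across a gap in the spectrum of the frame operator, replaces the Schur--Horn theorem and majorization theory. The same argument gives the later, stronger description of local minimizers for the vector-vector distance, over both the real and the complex field.
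\end{abstract}
\maketitle

\section{Introduction}

Let $\FF$ be $\RR$ or $\CC$, and fix integers $m\geq d\geq 1$. A sequence $\cF=\{\phi_j\}_{j=1}^m$ of column vectors in $\FF^d$ has \emph{frame operator}
\[
S^\cF=\sum_{j=1}^m\phi_j\phi_j^* .
\]
It is a \emph{frame} if $S^\cF$ is invertible, and a \emph{tight frame} if $S^\cF$ is a positive multiple of the identity.

Benedetto and Fickus \cite{BF} proved that, among sequences of unit vectors, the local minimizers of the \emph{frame potential} $\tr((S^\cF)^2)$ are the tight frames. Casazza, Fickus, Kova\v{c}evi\'c, Leon and Tremain \cite{CFKLT} treated arbitrary prescribed norms. The optimal configurations also occur in the work of Viswanath and Anantharam on CDMA systems \cite{VA}. Massey and Ruiz \cite{MR} showed that these configurations minimize every potential
\[
P_f(\cF)=P_f(S^\cF)=\tr f(S^\cF)
\]
with $f$ convex. To state their results, fix $c>0$ and $\ba=(a_j)_{j=1}^m$ with $a_1\geq\dots\geq a_m>0$,\footnote{The introduction of \cite{MR} says ``non-decreasing''. We follow the body of that paper, where the definition of irregularity requires $\ba$ non-increasing and $m\geq d$.} and put
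\[
\cA(c)=\Big\{\cF:\ \sum_{j=1}^m\|\phi_j\|^2=c\Big\},\qquad
\cB(\ba)=\{\cF:\ \|\phi_j\|^2=a_j\text{ for all }j\}.
\]
Let $r$ be the $d$-irregularity of $\ba$ (Definition \ref{irr}). The relevant members of $\cB(\ba)$ are those of the form
\begin{equation}\label{form}
\{\sqrt{a_j}\,e_j\}_{j=1}^r\cup\{\phi_j\}_{j=r+1}^m,
\end{equation}
where $\{e_j\}_{j=1}^d$ is some orthonormal basis and $\{\phi_j\}_{j=r+1}^m$ is a tight frame for $\sspan\{e_j\}_{j=r+1}^d$.

\begin{teo*}[A]
Let $f:[0,\infty)\to\RR$ be convex.
\begin{itemize}
\item[a)] Every tight frame in $\cA(c)$ minimizes $P_f$ on $\cA(c)$.
\item[b)] Every $\cF\in\cB(\ba)$ of the form \eqref{form} minimizes $P_f$ on $\cB(\ba)$.
\end{itemize}
If $f$ is strictly convex, there are no other global minimizers in either case.
\end{teo*}

For local questions, sequences carry the vector-vector distance $\max_j\|\phi_j-\psi_j\|$, and the set $\cR(\ba)=\{S^\cF:\cF\in\cB(\ba)\}$ carries the operator norm.

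\begin{teo*}[B]
Let $f:[0,\infty)\to\RR$ be strictly convex.
\begin{itemize}
\item[a)] A local minimizer of $P_f$ on $\cA(c)$ is a tight frame.
\item[b)] If $\cF\in\cB(\ba)$ and $S^\cF$ is a local minimizer of $P_f$ on $\cR(\ba)$, then $\cF$ has the form \eqref{form}.
\end{itemize}
In both cases the local minimizer is global.
\end{teo*}

In \cite{MR} the function $f$ is also non-negative, and in Theorem B non-decreasing. We shall not need these assumptions. The substance of both theorems lies in part b), which we deduce from the following stronger statement. It was left open in \cite{MR} and proved, for $\FF=\CC$, by Massey, Ruiz and Stojanoff \cite[Section 5]{MRS2}.

\begin{teo*}[C]
If $f:[0,\infty)\to\RR$ is strictly convex, every local minimizer of $P_f$ on $\cB(\ba)$ has the form \eqref{form}.
\end{teo*}

The proof of Theorems A and B in \cite{MR} describes the spectra in $\cR(\ba)$ by the Schur--Horn theorem, finds the least one for majorization, and perturbs the others within that set. The last step can be shortened by using the convexity of the set of ordered spectra, as in \cite[Theorem 4.2]{MRS1}, but Schur--Horn is still needed to pass from spectra back to frames.

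The proof of Theorem C in \cite{MRS2} has two stages, like those given for $f(x)=x^2$ in \cite{BF,CFKLT} and the streamlined unit norm versions in \cite{Am} and \cite[Section 2]{MNSV}. First, the vectors of a local minimizer are shown to be eigenvectors of its frame operator. Then a linear dependence among them is turned into a second order descent. For $x^2$ the first stage is a Lagrange multiplier computation. For general $f$ it is a separate theorem (see \cite[Theorem 3.8]{MRS2}), and the extension to frame completions in \cite{MRiS} rests on a local version of Lidskii's theorem. A different proof for complex unit norm frames \cite[Section 3]{MNSV} goes through the openness of the eigensteps map.

Here one perturbation does the work of both stages (Lemma \ref{gap}). By completing two squares, we trap the perturbed frame operator between two block diagonal operators. This shows, with no error terms, that all eigenvalues move towards a chosen spectral gap. Hence neither $f$ nor the eigenvalues are differentiated, and no majorization or existence theorem for frames is used. This perturbation and its two-sided bound are the contribution of this note. The case $s=0$ of the perturbation is the tilt of \cite{BF,CFKLT}. The identification of $r$ and the use of compactness also follow those papers, and the easy case of $\cA(c)$ is handled essentially as in \cite{MR}.

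Section \ref{prelim} recalls two textbook facts and the definition of $r$. Section \ref{frames} contains the perturbation and the proofs of Theorems C and A. Theorem B is deduced in Section \ref{operators}.

\section{Preliminaries}\label{prelim}

We write $\la_1(A)\geq\la_2(A)\geq\cdots$ for the eigenvalues of a self-adjoint matrix $A$. Weyl's monotonicity principle \cite[Chapter III]{Bh} states that
\begin{equation}\label{weyl}
A\leq A'\quad\Longrightarrow\quad \la_k(A)\leq\la_k(A')\ \text{ for all }k.
\end{equation}
In particular, the eigenvalues depend continuously on $A$.

A convex function $f:[0,\infty)\to\RR$ has a supporting line $\ell$ at each $\rho>0$. If $f$ is strictly convex, then $f-\ell$ is strictly convex with minimum at $\rho$, so
\begin{equation}\label{support}
f-\ell\ \text{ is strictly decreasing on $[0,\rho]$ and strictly increasing on $[\rho,\infty)$.}
\end{equation}

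\begin{fed}[\cite{CFKLT,MR}]\label{irr}
The \emph{$d$-irregularity} $r$ of $\ba$ is the largest $j\in\{1,\dots,d-1\}$ such that $(d-j)a_j>\sum_{i>j}a_i$. If there is no such $j$, then $r=0$.
\end{fed}

\section{Convex functions defined on frames}\label{frames}

\begin{lem}\label{gap}
Let $f$ be strictly convex, let $\cF=\{\phi_j\}_{j=1}^m$ be a local minimizer of $P_f$ on $\cB(\ba)$, and put $S=S^\cF$. Suppose that $\la_n(S)>\rho>\la_{n+1}(S)$ for some $1\leq n<d$. Let $E_+$ and $E_-$ be the sums of the eigenspaces of $S$ for the eigenvalues above and below $\rho$, respectively. Then each $\phi_j$ lies in $E_+$ or in $E_-$, and those in $E_+$ are linearly independent.
\end{lem}

\begin{proof}
Write $\phi_j=x_j+y_j$ with $x_j\in E_+$ and $y_j\in E_-$, and let $J=\{j:x_j\neq0\}$. Suppose the conclusion fails. Then there are $s\in\{0,1\}$ and vectors $w_j\in E_-$ ($j\in J$), not all zero, such that
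\begin{equation}\label{relation}
y_j=s\,w_j\quad(j\in J),\qquad\qquad \sum_{j\in J}x_jw_j^*=0.
\end{equation}
Indeed, if $y_j\neq0$ for some $j\in J$, take $s=1$ and $w_j=y_j$. The sum is then an off-diagonal block of $S$, so it vanishes. Otherwise there is a non-trivial relation $\sum_{j\in J}z_jx_j=0$, and we take $s=0$ and $w_j=\bar z_je$ for a fixed non-zero $e\in E_-$.

\smallskip
\emph{The perturbation.} For $j\in J$ and small $t>0$, put $b_j=\|w_j\|/\|x_j\|$ and replace $\phi_j$ by
\[
\psi_j=\alpha_jx_j+\sigma w_j,\qquad\text{where}\quad \alpha_j=\sqrt{1-tb_j^2},\quad \sigma=\sqrt{s^2+t}.
\]
Leave the other vectors unchanged. Since $\|\psi_j\|^2=\|x_j\|^2+s^2\|w_j\|^2=a_j$, the new sequence $\cF_t$ lies in $\cB(\ba)$, and $\cF_t\to\cF$ as $t\to0$. With $u_j=b_jx_j$, its frame operator $S_t$ satisfies
\[
S_t-S=\sum_{j\in J}\big(t\,w_jw_j^*-t\,u_ju_j^*+(\sigma\alpha_j-s)(x_jw_j^*+w_jx_j^*)\big).
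\]
By \eqref{relation}, the sum is unchanged if we replace each coefficient $\sigma\alpha_j-s$ by $\sigma\alpha_j-\sigma$. This equals $-t\gamma_jb_j$, where $\gamma_j=\sigma b_j/(1+\alpha_j)$ stays bounded as $t\to0$. Thus
\[
S_t=S+t\sum_{j\in J}\Delta_j,\qquad \Delta_j=w_jw_j^*-u_ju_j^*-\gamma_j(u_jw_j^*+w_ju_j^*).
\]

\smallskip
\emph{The eigenvalues move towards $\rho$.} Expanding $vv^*\geq0$ for $v=w_j-\gamma_ju_j$ and for $v=u_j+2\gamma_jw_j$ gives
\[
-(1+\gamma_j^2)\,u_ju_j^*\ \leq\ \Delta_j\ \leq\ -\tfrac12\,u_ju_j^*+(1+2\gamma_j^2)\,w_jw_j^*.
\]
Write $S=S_+\oplus S_-$ on $E_+\oplus E_-$, and let $B=\frac12\sum_{j\in J}u_ju_j^*$, a non-zero positive semidefinite operator on $E_+$. Summing over $j$, we find a constant $K$, independent of $t$, such that
\[
(S_+-KtI)\oplus S_-\ \leq\ S_t\ \leq\ (S_+-tB)\oplus(S_-+KtI).
\]
For small $t$, in each of the two bounds the first block has its spectrum above $\rho$ and the second block has its spectrum below $\rho$. So \eqref{weyl} yields
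\begin{align*}
\rho<\la_k(S_t)&\leq\la_k(S_+-tB)\leq\la_k(S)&&(k\leq n),\\
\la_k(S)\leq\la_k(S_t)&<\rho&&(k>n).
\end{align*}
Moreover $\la_k(S_t)<\la_k(S)$ for some $k\leq n$, because $\tr B>0$.

Let $\ell$ be a supporting line of $f$ at $\rho$. By \eqref{support}, $P_{f-\ell}(\cF_t)<P_{f-\ell}(\cF)$. But $P_\ell$ is constant on $\cB(\ba)$, since the trace of the frame operator is. Hence $P_f(\cF_t)<P_f(\cF)$ for all small $t>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem C]
Let $\cF$ be a local minimizer and $S=S^\cF$. Each $\phi_j$ is an eigenvector of $S$, since non-zero components in two eigenspaces would contradict Lemma \ref{gap} for a gap between the two eigenvalues.

Let $h=\la_d(S)$, $E=\ker(S-hI)$ and $L=\{j:\phi_j\in E^\perp\}$. The vectors $\phi_j$ with $j\notin L$ lie in $E$. Those with $j\in L$ span $E^\perp$, because $S$ is invertible there. They are also linearly independent, by Lemma \ref{gap} with $\rho$ just above $h$ (if $S=hI$, then $L$ is empty). For $i\in L$, the vector
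\[
S\phi_i=\sum_{j\in L}(\phi_j^*\phi_i)\,\phi_j
\]
is a multiple of $\phi_i$. Comparing coefficients shows that $\{\phi_i\}_{i\in L}$ is an orthogonal basis of $E^\perp$ and that $S\phi_i=a_i\phi_i$. In particular $a_i>h$ for $i\in L$.

On $E$ we have $\sum_{j\notin L}\phi_j\phi_j^*=hI$, which forces $a_j\leq h$ for $j\notin L$. Therefore $L=\{1,\dots,k\}$ with $k=\dim E^\perp<d\leq m$. Also $h\geq a_m>0$, so $\{\phi_j\}_{j>k}$ is a tight frame for $E$.

It remains to see that $k=r$. Taking the trace on $E$ gives $\sum_{i>k}a_i=(d-k)h$. If $k\geq1$, this is less than $(d-k)a_k$. For $k<j<d$, on the other hand,
\[
\sum_{i>j}a_i\ \geq\ (d-k)h-(j-k)h\ \geq\ (d-j)a_j .
\]
So $k=r$, and $\cF$ has the form \eqref{form}.
\end{proof}

When only the sum of the squared norms is prescribed, the eigenvalues can be moved directly.

\begin{pro}\label{total}
If $f$ is convex, the tight frames in $\cA(c)$ minimize $P_f$ on $\cA(c)$. If $f$ is strictly convex, they are the only local minimizers.
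\end{pro}

\begin{proof}
Let $\cF\in\cA(c)$ and $\la_k=\la_k(S^\cF)$. Jensen's inequality gives $P_f(\cF)\geq d\,f(c/d)$, with equality if $\cF$ is tight.

Now suppose that $f$ is strictly convex and $\cF$ is not tight. The matrix with columns $\phi_j$ has a singular value decomposition $\sum_{k=1}^d\sqrt{\la_k}\,e_kv_k^*$, with orthonormal systems $\{e_k\}$ in $\FF^d$ and $\{v_k\}$ in $\FF^m$. For $0<t<1$, replace each $\la_k$ by $(1-t)\la_k+tc/d$. The columns of the new matrix form a sequence $\cF_t\in\cA(c)$ that tends to $\cF$ as $t\to0$, and
\[
P_f(\cF_t)<(1-t)P_f(\cF)+t\,d\,f(c/d)\leq P_f(\cF).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem A]
Global minimizers are local minimizers, so Proposition \ref{total} and Theorem C give part a) and the final assertion.

For b), let $\cF\in\cB(\ba)$ have the form \eqref{form}. All such sequences have frame operators with the same positive eigenvalues: $a_1,\dots,a_r$, together with $d-r$ copies of $(d-r)^{-1}\sum_{i>r}a_i$. Let $f_0$ agree with $f$ on $(0,\infty)$, and put $f_0(0)=\lim_{x\downarrow0}f(x)$. By convexity, $f_0$ is a finite continuous convex function with $f_0\leq f$.

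For $\eps>0$, the function $f_\eps(x)=f_0(x)+\eps x^2$ is continuous and strictly convex. So $P_{f_\eps}$ attains its minimum on the compact set $\cB(\ba)$. By Theorem C it does so at a sequence of the form \eqref{form}, and hence also at $\cF$. Letting $\eps\to0$, we obtain for every $\cG\in\cB(\ba)$
\[
P_f(\cF)=P_{f_0}(\cF)\leq P_{f_0}(\cG)\leq P_f(\cG).\qedhere
\]
\end{proof}

\begin{rem}
The existence of sequences of the form \eqref{form} in $\cB(\ba)$, which in \cite{MR} comes from the Schur--Horn theorem, is here a consequence: by Theorem C, any minimizer of $\tr((S^\cF)^2)$ on the compact set $\cB(\ba)$ is one.
\end{rem}

\section{From frames to frame operators}\label{operators}

Passing from frame operators to frames requires local cross sections of the map $\cF\mapsto S^\cF$, which are the subject of the appendix of \cite{MR}. The opposite direction requires only the continuity of this map.

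\begin{proof}[Proof of Theorem B]
Part a) is contained in Proposition \ref{total}. In part b), since $\cG\mapsto S^\cG$ maps $\cB(\ba)$ continuously onto $\cR(\ba)$, the sequence $\cF$ is a local minimizer of $P_f$ on $\cB(\ba)$. By Theorem C it has the form \eqref{form}. In both cases the minimizer is global by Theorem A.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Am} G. Ambrus, \emph{A short proof for the characterisation of tight frames}, arXiv:1403.7382.

\bibitem{BF} J. J. Benedetto and M. Fickus, \emph{Finite normalized tight frames}, Adv. Comput. Math. 18 (2003), 357--385.

\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{CFKLT} P. G. Casazza, M. Fickus, J. Kova\v{c}evi\'c, M. T. Leon and J. C. Tremain, \emph{A physical interpretation of tight frames}, in: Harmonic Analysis and Applications, Birkh\"auser, 2006, 51--76.

\bibitem{MRiS} P. Massey, N. Rios and D. Stojanoff, \emph{Frame completions with prescribed norms: local minimizers and applications}, arXiv:1610.02378.

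\bibitem{MR} P. Massey and M. Ruiz, \emph{Minimization of convex functionals over frame operators}, arXiv:0710.1258.

\bibitem{MRS1} P. Massey, M. Ruiz and D. Stojanoff, \emph{Optimal completions of a frame}, arXiv:1206.3588.

\bibitem{MRS2} P. Massey, M. Ruiz and D. Stojanoff, \emph{Optimal frame completions with prescribed norms for majorization}, arXiv:1302.3859.

\bibitem{MNSV} D. G. Mixon, T. Needham, C. Shonkwiler and S. Villar, \emph{Three proofs of the Benedetto--Fickus theorem}, arXiv:2112.02916.

\bibitem{VA} P. Viswanath and V. Anantharam, \emph{Optimal sequences and sum capacity of synchronous CDMA systems}, IEEE Trans. Inform. Theory 45 (1999), 1984--1991.

\end{thebibliography}

\end{document}
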